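# THE COST OF SCREENING IN ENVELOPE ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Envelope component screening shortens envelope computations by discarding eigenvectors before the objective function is optimized. We ask how much of the optimum is lost, and show that the loss is governed by the lack of fit of the retained subspace. At every working dimension, screening to an arbitrary subspace raises the global minimum by at most three times this quantity. For a reducing subspace the factor is two. Both constants are best possible, and no model, eigengap or bound on the condition number is assumed. We also bound the distance from the unscreened optimizer to the retained subspace. It follows that an underfitted envelope always lies inside the true one, and that some nested sequence of subspaces fits within a factor of 16 of the optimum at all dimensions. The usual screening score admits no such guarantee, and we give a replacement that does.

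*Key words and phrases:* Envelope models, lack of fit, reducing subspace, safe screening.

## 1. Introduction

Cook, Li and Chiaromonte (2010) proposed envelopes as a way of gaining efficiency in multivariate regression by removing variation that is immaterial to estimation. Cook and Zhang (2015) carried the idea to general estimation problems. Most envelope estimators minimize the same non-convex function over a Grassmannian, and several algorithms have been designed for this task (Cook and Zhang (2016); Cook, Forzani and Su (2016)).

The envelope component screening (ECS) algorithm of Cook and Zhang (2018) shrinks the problem before any optimization is done. It scores the eigenvectors of a covariance matrix and drops those with scores near zero. Cook and Zhang proved that the envelope is unchanged when the dropped scores are exactly zero, and that the sample score of the dropped set converges to zero when enough components are kept. In practice the scores are never zero, and the working dimension need not be the true one. Their data analysis, for instance, fits every dimension from 1 to 25 after screening. How much worse is the best screened fit than the best unscreened fit?

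To our knowledge this question has not been studied, even when the dropped scores vanish. Cook and Zhang (2016) showed that the best one-dimensional fit lies in the envelope, and Zhang and Mai (2018) showed that overfitted solutions contain it. These results leave out the dimensions in between. Zhang, Deng and Mai (2023) obtained error bounds for selected principal components under an envelope model with separated eigenvalues, but those bounds do not compare the two optimization problems. The guarantee we seek is closer in spirit to the safe rules for the lasso (El Ghaoui, Viallon and Rabbani (2012)), which hold for every data set.

We answer the question with two sharp inequalities. They hold for all inputs and all working dimensions, and their right sides are computed from two determinants. The first allows any retained subspace, so it also covers screening by variable selection or by partial least squares.

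Section 2 reviews the objective function and the screening step. Section 3 presents the bounds, their consequences and a modified ECS algorithm. Section 4 studies worst cases, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

We write $|P|$ for a determinant, $\|\cdot\|_F$ for the Frobenius norm, and $P\ge Q$ when $P-Q$ is positive semi-definite. Subspaces are represented by semi-orthogonal basis matrices. For such a matrix $A$, the matrix $A_0$ is chosen so that $(A,A_0)$ is orthogonal. The determinant of an empty matrix is one.

## 2. A Brief Review of Envelope Screening

### 2.1. Envelopes and the objective function

Throughout, $M>0$ and $U\ge0$ are symmetric $p\times p$ matrices, $S=M+U$ and $N=S^{-1}$. They may be population matrices or estimates.

**Definition 1.** *A subspace $\operatorname{span}(A)$ reduces $M$ if $A^TMA_0=0$. The envelope $\mathcal E_M(U)$ is the smallest subspace that reduces $M$ and contains $\operatorname{span}(U)$. Its dimension is denoted by $u$.*

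For a semi-orthogonal $G\in\mathbb R^{p\times k}$, the objective function and its global minimum are

$$F(G)=\log|G^TMG|+\log|G^TNG|,\qquad F_k=\min_G F(G).\tag{2.1}$$

In particular, $F_0=0$. When $k=u$, the minimizers span the envelope (Cook and Zhang (2016)).

### 2.2. The screened problem

Screening to $A\in\mathbb R^{p\times d}$ replaces $(M,U)$ by $(A^TMA,A^TUA)$. For a semi-orthogonal $H\in\mathbb R^{d\times k}$, this gives

$$F^A(H)=\log|H^TA^TMAH|+\log|H^T(A^TSA)^{-1}H|,\qquad F_k^A=\min_H F^A(H).\tag{2.2}$$

The screened estimator is $\operatorname{span}(A\widehat H)$, where $\widehat H$ minimizes $F^A$. In the ECS algorithm, the columns of $A_0$ are the eigenvectors $v$ of $M$ whose scores $F(v)\le0$ are closest to zero. A second version uses eigenvectors of $M+U$. Both aim to keep $F(A_0)$ near zero.

### 2.3. Lack of fit

Our bounds involve the retained subspace through its *lack of fit*,

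$$L(A)=F(A)-F(I_p).$$

For a unit vector $v$, we also define

$$\ell(v)=\log(v^TSv)+\log(v^TM^{-1}v).\tag{2.3}$$

The next proposition collects some elementary properties. Part (a) is a form of the usual justification for (2.1).

**Proposition 1.** *(a) $L(A)=\log|A_0^TSA_0|+\log|A_0^TM^{-1}A_0|\ge0$, with equality if and only if $\operatorname{span}(A)$ reduces $M$ and contains $\operatorname{span}(U)$.*

*(b) $L(A)\le\sum_i\ell(v_i)$, where the $v_i$ are the columns of $A_0$.*

*(c) For every $H$, $0\le F(AH)-F^A(H)\le L(A)$. The difference is zero if $\operatorname{span}(A)$ reduces $M+U$.*

For a response envelope, $M$ is the residual covariance matrix of $Y$ given $X$ and $S$ is the marginal covariance matrix of $Y$. With sample matrices, $\exp\{-L(A)\}$ is then Wilks' statistic for the regression of $A_0^TY$ on $(A^TY,X)$. Thus $nL(A)$ is the likelihood ratio statistic for the hypothesis that everything discarded is immaterial.

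## 3. Sharp Bounds on the Cost of Screening

### 3.1. The optimal value

We begin with an arbitrary retained subspace.

**Theorem 1.** *For every semi-orthogonal $A\in\mathbb R^{p\times d}$ and every $k\le d$,*

$$-L(A)\le F_k^A-F_k\le3L(A).$$

The constant improves when eigenvectors are discarded.

**Theorem 2.** *If $\operatorname{span}(A)$ reduces $M$ or $M+U$, then for every $k\le d$,*

$$F_k^A\le\min_H F(AH)\le F_k+2L(A).$$

Section 4.1 shows that neither 3 nor 2 can be lowered. Together with Proposition 1(c), the theorems control the estimator that screening returns.

**Corollary 1.** *If $\widehat H\in\mathbb R^{d\times k}$ satisfies $F^A(\widehat H)\le F_k^A+\epsilon$, then*

$$F(A\widehat H)\le F_k+c\,L(A)+\epsilon,$$

*where $c=4$ in general, $c=3$ if $\operatorname{span}(A)$ reduces $M$, and $c=2$ if it reduces $M+U$.*

These statements are deterministic, so $A$ may depend on the data in any way. They also apply to dimension selection. Any criterion of the form $nF_k$ plus a penalty on $k$ changes by at most $3nL(A)$ under screening, simultaneously for all $k\le d$.

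The proofs remove one direction at a time. A $k$-dimensional subspace meets a hyperplane in at least $k-1$ dimensions, so each removal can be reduced to a problem with $k=1$. We then switch off the discarded direction continuously and bound the rate at which the minimum moves. The bound on that rate comes from the following property of global minimizers.

**Proposition 2.** *Let $g$ minimize $F$ over unit vectors, and put $h=\exp(F_1/2)$. Then $h\le1$, and*

$$g^TMNg\ge2h^2-1,\qquad \frac{g^TNMNg}{g^TNg}\ge2h^2-1.$$

The first inequality yields the constant 3, and the second yields the constant 2.

### 3.2. The optimal subspace

The unscreened optimizer itself lies close to any subspace that fits well. Let $\gamma_k=F_{k-1}-F_k$ be the gain from the $k$-th dimension.

**Theorem 3.** *We have $\gamma_k>0$ for $1\le k\le u$. For such $k$, every minimizer $G\in\mathbb R^{p\times k}$ of $F$ and every semi-orthogonal $A$ satisfy*

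$$\|A_0^TG\|_F^2\le\frac32\cdot\frac{\exp\{L(A)\}-1}{1-\exp(-\gamma_k/2)}.\tag{3.1}$$

When $L(A)$ and $\gamma_k$ are small, the right side is about $3L(A)/\gamma_k$. The gain in the objective takes the place usually held by an eigengap. Choosing $A$ to span the envelope makes the right side zero.

**Corollary 2.** *For $k\le u$, every $k$-dimensional minimizer of $F$ is contained in $\mathcal E_M(U)$.*

So in the population, underestimating the dimension never brings in immaterial directions. There is also a finite-sample version.

**Corollary 3.** *Consider the response envelope model with an intercept, $q$ predictors in a full-rank design, independent normal errors and $n>p+q$. Let $\Gamma\in\mathbb R^{p\times u}$, $u<p$, span the true envelope. Let $\Lambda_\alpha$ be the lower $\alpha$-quantile of Wilks' distribution with dimension $p-u$, hypothesis degrees of freedom $q+u$ and error degrees of freedom $n-1-q-u$. With probability at least $1-\alpha$, the sample minimizers $\widehat G_k$ and gains $\widehat\gamma_k$ satisfy*

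$$\{1-\exp(-\widehat\gamma_k/2)\}\,\|\Gamma_0^T\widehat G_k\|_F^2\le\tfrac32(\Lambda_\alpha^{-1}-1)\qquad\text{for all }1\le k\le p.$$

Zhang and Mai (2018) pointed out that the minimizers at different dimensions need not be nested. Theorem 1 limits the price of insisting that they be.

**Corollary 4.** *There are $G_k\in\mathbb R^{p\times k}$ with $\operatorname{span}(G_1)\subset\cdots\subset\operatorname{span}(G_p)$ such that, for every $k$,*

$$L(G_k)\le16\min_{G\in\mathbb R^{p\times k}}L(G).$$

### 3.3. A variation on the ECS algorithm

Proposition 1(b) turns Corollary 1 into a screening rule.

**Algorithm 1** Screening with a guaranteed loss, for dimension $k$ and tolerance $\tau$.

1. Compute orthonormal eigenvectors $v_1,\ldots,v_p$ of $M$ or of $M+U$.
2. Order them by increasing $\ell(v_i)$.
3. Discard them in that order while their total score is at most $\tau$ and at least $k$ remain. Collect the rest in $A$.
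4. Minimize $F^A$ and return $A\widehat H$.

The output is within $3\tau$ of the global minimum with eigenvectors of $M$, and within $2\tau$ with eigenvectors of $M+U$.

The change from ECS is small. Consider the two scores

$$\log\frac{v^T(M+U)v}{v^TMv}\qquad\text{and}\qquad\log\frac{v^TM^{-1}v}{v^T(M+U)^{-1}v}.$$

Up to sign, ECS applies the first to eigenvectors of $M+U$ and the second to eigenvectors of $M$. Algorithm 1 does the reverse. The two versions of ECS therefore acquire a guarantee by exchanging their scores.

## 4. Worst-Case Studies

### 4.1. The constants

**Proposition 3.** *For every $\epsilon>0$ there are $M$, $A$ and a rank-one $U$ with $F_1^A-F_1>(3-\epsilon)L(A)$. There are also $M$, $A$ and a rank-one $U$ such that $\operatorname{span}(A)$ reduces $M$ and $F_1^A-F_1>(2-\epsilon)L(A)$.*

In these examples a weak signal is spread evenly over many nearly equal eigenvalues. Dropping one eigenvector then costs almost twice the lack of fit that it creates.

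### 4.2. The original score

No bound in terms of $F(A_0)$ can replace Corollary 1.

**Proposition 4.** *For all $\epsilon>0$ and $B>0$ there is a pair $(M,U)$ with $p=3$ for which the ECS algorithm with $d=k=2$ gives $|F(A_0)|<\epsilon$ and $F(A\widehat H)-F_2>B$. The same is true of the version based on $M+U$.*

The reason is easiest to see for response envelopes and eigenvectors of $M$. A small $|F(A_0)|$ says that the discarded responses add little information about $X$ to the retained ones. They may still depend strongly on $X$, and the fitted envelope model denies that dependence.

## 5. Discussion

We have shown that a subspace with a small lack of fit contains a nearly optimal envelope fit of every lower dimension. The constants in Theorems 1 and 2 are exact, as is $c=2$ in Corollary 1. We do not know whether the other two values of $c$ are exact, although Proposition 3 shows that neither can be lowered by more than one. The factor 16 has not been optimized.

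The results compare global minima. They do not make the screened problem convex, and any optimization error enters through $\epsilon$ in Corollary 1. They also require $M>0$, so when $n\le p$ they apply only after regularization or a preliminary reduction.

## Supplementary Materials

We call $(M,S)$ a *pair* if $S\ge M>0$, and use two symmetries. The functions $F$, $L$ and $\ell$ are unchanged when $(M,S)$ is replaced by $(cM,cS)$ with $c>0$. They are also unchanged when it is replaced by the *dual pair* $(N,M^{-1})$.

### S1. Proof of Proposition 1

For $P>0$,

$$|A^TPA|=|P|\,|A_0^TP^{-1}A_0|.\tag{S.1}$$

Applying this to $M$ and $N$ gives the formula in (a). Moreover,

$$A_0^TSA_0\ge A_0^TMA_0\ge(A_0^TM^{-1}A_0)^{-1}.$$

The first inequality is an equality exactly when $UA_0=0$, and the second exactly when $A^TMA_0=0$. This proves (a). Part (b) is Hadamard's inequality.

For (c), put $P=A^TNA$ and $Q=(A^TSA)^{-1}$. Then $P\ge Q$, with equality if $\operatorname{span}(A)$ reduces $S$. By (S.1) and $P^{-1}\le Q^{-1}$,

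$$1\le\frac{|H^TPH|}{|H^TQH|}\le\frac{|P|}{|Q|}=|A_0^TSA_0|\,|A_0^TNA_0|\le\exp\{L(A)\}.$$

The last step uses $N\le M^{-1}$. ∎

### S2. Proof of Proposition 2

Since $N\le M^{-1}$, every unit eigenvector of $M$ has $F\le0$. Hence $h\le1$. Rescale the pair so that

$$g^TMg=g^TNg=h.\tag{S.2}$$

By global optimality, $(w^TMw)(w^TNw)\ge h^2\|w\|^4$ for all $w$. Therefore

$$s^2w^TMw-2hst\,w^Tw+t^2w^TNw\ge0\qquad\text{for all }(s,t)\in\mathbb R^2,\ w\in\mathbb R^p.$$

We use the theorem of Calderón (1973): *a nonnegative real biquadratic form on $\mathbb R^2\times\mathbb R^p$ is a finite sum of squares of real bilinear forms.* The form above thus equals $\|sCw-tDw\|^2$ for some matrices $C$ and $D$. Comparing coefficients,

$$C^TC=M,\qquad D^TD=N,\qquad Z:=D^TC=hI+K,\qquad K^T=-K.$$

Taking $s=t=1$ and $w=g$ gives $Cg=Dg$, so

$$Zg=Ng,\qquad Z^Tg=Mg,\qquad Mg+Ng=2hg.\tag{S.3}$$

Also,

$$Z^TMZ\le Z^TSZ=C^TD(D^TD)^{-1}D^TC\le M.$$

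Hence $W:=M-Z^TMZ\ge0$, and the spectral radius of $Z$ is at most one. Because $Z$ is normal, it follows that $Z^TZ\le I$. With $\sigma=(1-h^2)^{1/2}$, this reads

$$K^TK=-K^2\le\sigma^2I.\tag{S.4}$$

The first assertion follows, since

$$g^TMNg=g^TZ^2g=h^2-\|Kg\|^2\ge2h^2-1.$$

By (S.3), $g^TWg=h-g^TNMNg$. The second assertion is therefore equivalent to $g^TWg\le2h\sigma^2$. If $\sigma=0$, then $Z=I$ and $W=0$, so assume $\sigma>0$. Put $\beta=h/(1+\sigma)$, so that $0<\beta<1$ and $h\beta=1-\sigma$. Let $f(a)=\sigma^3-\sigma ha+a^2$. We have the polynomial identity

$$\begin{aligned}f(a)(\sigma-\beta b)+f(b)(\sigma-\beta a)={}&(\sigma^2+a^2)(\sigma^2+b^2)\\&+\{1-(h+a)(h+b)\}\{(\sigma-\beta a)(\sigma-\beta b)+(1-\beta^2)ab\}.\end{aligned}$$

Indeed, both sides expand to

$$2\sigma^4-\sigma^2(h+\beta\sigma)(a+b)+\sigma(a+b)^2-2\sigma^2ab-\beta ab(a+b).$$

Let $r=(\sigma I-\beta K)^{-1}g$, and replace each monomial $a^ib^j$ in the identity by $(K^ir)^TM(K^jr)$. This gives

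$$2g^TMf(K)r=\|M^{1/2}(\sigma^2I+K^2)r\|^2+g^TWg+(1-\beta^2)(Kr)^TW(Kr)\ge g^TWg.$$

It remains to bound the left side. We have $g^TM=g^TZ$, and odd powers of $K$ contribute nothing to a quadratic form. Thus

$$g^TMf(K)r=r^T(\sigma I+\beta K)(hI+K)f(K)r=r^T(h\sigma^4I+\beta\sigma^3K^2+\beta K^4)r.$$

Since $1=\|g\|^2=r^T(\sigma^2I-\beta^2K^2)r$, we obtain from (S.4) that

$$h\sigma^2-g^TMf(K)r=\beta(Kr)^T(\sigma^2I+K^2)(Kr)\ge0.$$

Hence $g^TWg\le2h\sigma^2$. ∎

### S3. Removing one direction when $k=1$

For a fixed unit vector $v$, we write $w_v=v^Tw$.

**Lemma 1.** *Let $g$ minimize $F$ over unit vectors, with the scaling (S.2), and let $y=Ng$. For a unit vector $v$, put $\lambda=v^TSv$, $\Delta=\lambda+\lambda^{-1}-2h$ and $E=\exp\{\ell(v)\}-1$. Then*

$$\Delta g_v^2-(\lambda^{1/2}y_v-\lambda^{-1/2}g_v)^2\le3hE,\tag{S.5}$$

$$2(1-h)g_v^2\le3E.\tag{S.6}$$

*Proof.* We have $\Delta\ge2(1-h)\ge0$ and $E\ge0$. Both claims are trivial if $\Delta=0$, so assume $\Delta>0$. Put $\rho=g^TMNg$, which is at least $2h^2-1$ by Proposition 2.

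Because $S\ge M$, the matrix $\begin{pmatrix}M^{-1}&I\\I&S\end{pmatrix}$ defines a positive semi-definite inner product on $\mathbb R^{2p}$. We factor out its null space, and set

$$\eta=(\lambda^{1/2}v,\,-\lambda^{-1/2}v),\qquad \xi=(\lambda^{1/2}Mg,\,-\lambda^{-1/2}y),\qquad \zeta=(0,\,y).$$

Using (S.3), we find

$$\langle\eta,\eta\rangle=E,\qquad\langle\eta,\xi\rangle=\Delta g_v,\qquad\langle\eta,\zeta\rangle=\lambda^{1/2}y_v-\lambda^{-1/2}g_v,$$

$$\langle\xi,\xi\rangle=h\Delta+2(h^2-\rho),\qquad\langle\zeta,\zeta\rangle=h,\qquad\langle\xi,\xi\rangle\langle\zeta,\zeta\rangle-\langle\xi,\zeta\rangle^2=\lambda(h^2-\rho^2).$$

Now $\langle\xi,\xi\rangle\le h\Delta+2(1-h^2)\le(1+2h)\Delta\le3\Delta$. The Cauchy–Schwarz inequality gives $\Delta g_v^2\le3E$, and (S.6) follows.

The left side of (S.5) is the quadratic form $\langle\cdot,\xi\rangle^2/\Delta-\langle\cdot,\zeta\rangle^2$ evaluated at $\eta$. The nonzero eigenvalues of this form are roots of

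$$\chi(\mu)=\Delta\mu^2-2(h^2-\rho)\mu-\lambda(h^2-\rho^2).$$

The constant term is minus a Gram determinant, so one root is nonpositive. It therefore suffices to show that $\chi(3h)\ge0$. We have

$$\chi(3h)=\lambda(8h^2+\rho^2)+\frac{9h^2}{\lambda}-6h(4h^2-\rho)\ge6h\{(8h^2+\rho^2)^{1/2}-(4h^2-\rho)\}.$$

This is nonnegative because $8h^2+\rho^2-(4h^2-\rho)^2=8h^2(\rho+1-2h^2)\ge0$. ∎

**Lemma 2.** *Let $p\ge2$, let $v$ be a unit vector, and let $A$ span $v^\perp$.*

*(a) $F_1^A\le F_1+3\ell(v)$.*

*(b) If $v$ is an eigenvector of $M$, then $\min_{w\perp v}F(w)\le F_1+2\ell(v)$.*

*Proof.* For $\alpha\in[0,1]$, let $D_\alpha=I-(1-\alpha)vv^T$. Given $P>0$ and $c>0$, define

$$P_\alpha=D_\alpha PD_\alpha+(1-\alpha^2)c\,vv^T.\tag{S.7}$$

This is a smooth path of positive definite matrices from $A^TPA\oplus c$ to $P$. Direct differentiation gives

$$\alpha\frac{dP_\alpha}{d\alpha}=vv^TP_\alpha+P_\alpha vv^T-2c\,vv^T,\qquad\alpha\frac{d}{d\alpha}\log(v^TP_\alpha^{-1}v)=2(c\,v^TP_\alpha^{-1}v-1).\tag{S.8}$$

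In each part we build a path of pairs, and let $m(\alpha)$ be the minimum of the objective over unit vectors. The function $m$ is Lipschitz. At an interior point where it is differentiable, $m'(\alpha)$ equals the derivative of the objective with a minimizer $g$ held fixed. At such a point we rescale the whole path so that (S.2) holds, and write $y=N_\alpha g$.

At $\alpha=0$ the pair will be the direct sum of a pair on $v^\perp$ and a scalar pair $(\lambda,\lambda)$. Let the first summand have minimum $2\log h_0\le0$. For a unit vector $w$, the Cauchy–Schwarz inequality gives

$$\{(w^TM_0w)(w^TN_0w)\}^{1/2}\ge h_0(1-w_v^2)+w_v^2\ge h_0.$$

So $m(0)$ is the minimum for the first summand.

(a) Let $\lambda=v^TSv$, and apply (S.7) to both $M$ and $S$ with $c=\lambda$. Then $S_\alpha\ge M_\alpha$, $v^TS_\alpha v=\lambda$, $m(0)=F_1^A$ and $m(1)=F_1$. Put $\psi(\alpha)=\log(\lambda v^TM_\alpha^{-1}v)$, so that $\psi(0)=0$ and $\psi(1)=\ell(v)$.

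We use the notation of Lemma 1 for the pair at $\alpha$. By (S.8), $\alpha\psi'=2E$. By (S.8), (S.3) and (S.5),

$$\begin{aligned}-\alpha m'&=\frac2h\{\lambda g_v^2-g_v(M_\alpha g)_v+g_vy_v-\lambda y_v^2\}\\&=\frac2h\{\Delta g_v^2-(\lambda^{1/2}y_v-\lambda^{-1/2}g_v)^2\}\le6E=3\alpha\psi'.\end{aligned}$$

Dividing by $\alpha$ and integrating proves (a).

(b) Let $Mv=\lambda v$. Keep $M$ fixed, and apply (S.7) to $N$ with $c=1/\lambda$. Then

$$M^{-1}-N_\alpha=D_\alpha(M^{-1}-N)D_\alpha\ge0,$$

so $U_\alpha:=N_\alpha^{-1}-M\ge0$. Here $m(0)=\min_{w\perp v}F(w)$ and $m(1)=F_1$. Put $\psi(\alpha)=\log(v^TN_\alpha^{-1}v/\lambda)$. Again $\psi(0)=0$ and $\psi(1)=\ell(v)$, and now $\alpha\psi'=2v^TU_\alpha v/\lambda$.

By (S.3), $y_v=(2h-\lambda)g_v$. With $\Delta=\lambda+\lambda^{-1}-2h$, it follows that

$$-\alpha m'=\frac{2\Delta g_v^2}{h},\qquad v^TU_\alpha y=g_v-\lambda y_v=\lambda\Delta g_v.$$

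The second inequality of Proposition 2 gives

$$y^TU_\alpha y=h-y^TMy\le2h(1-h^2)\le2h\lambda\Delta,$$

because $\lambda\Delta=(\lambda-h)^2+1-h^2$. By the Cauchy–Schwarz inequality, $(\lambda\Delta g_v)^2\le2h\lambda\Delta\,v^TU_\alpha v$. Hence $\lambda\Delta g_v^2\le2h\,v^TU_\alpha v$, which is also true when $\Delta=0$. This says that $-\alpha m'\le2\alpha\psi'$, and integration proves (b). ∎

### S4. Proofs of Theorems 1, 2 and 3

We first record how the objective changes when a direction is added. Let $J\in\mathbb R^{p\times(k-1)}$ be semi-orthogonal, and define the *conditional pair*

$$M_*=(J_0^TM^{-1}J_0)^{-1},\qquad S_*=J_0^TSJ_0\ge M_*.$$

In the basis $(J,J_0)$, the matrices $M_*$ and $S_*^{-1}$ are Schur complements in $M$ and $N$. The objective $F^*$ of this pair therefore satisfies, for unit vectors $w$,

$$F\{(J,J_0w)\}=F(J)+F^*(w).\tag{S.9}$$

If $v$ is a unit vector orthogonal to $J$, then $J_0^Tv$ has the same score $\ell$ in the conditional pair as $v$ has in the original pair. If in addition $v$ is an eigenvector of $M$, then $J_0^Tv$ is an eigenvector of $M_*$.

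**Lemma 3.** *Both parts of Lemma 2 hold at every dimension $1\le k\le p-1$. That is, $F_k^A\le F_k+3\ell(v)$, and $\min_HF(AH)\le F_k+2\ell(v)$ if $v$ is an eigenvector of $M$.*

*Proof.* Take a $k$-dimensional minimizer of $F$, and choose its basis so that the first $k-1$ columns, $J$, are orthogonal to $v$. By (S.9),

$$F_k=F(J)+\min_wF^*(w).\tag{S.10}$$

The second claim follows by applying Lemma 2(b) to the conditional pair and using (S.9).

For the first claim, use three blocks of coordinates: $J$, the rest of $v^\perp$, and $v$. Deleting block 3 and conditioning on block 1 give, in either order, the pair

$$(M_{22}-M_{21}M_{11}^{-1}M_{12},\ S_{22}).$$

By Lemma 2(a), its minimum over unit vectors is at most $\min_w F^*(w)+3\ell(v)$. Applying (S.9) in the screened problem gives

$$F_k^A\le F^A(A^TJ)+\min_wF^*(w)+3\ell(v).$$

Finally, $F^A(A^TJ)\le F(J)$ by Proposition 1(c), and (S.10) completes the proof. ∎

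*Proof of Theorem 1.* The lower bound follows from Proposition 1(c). For the upper bound we use induction on $p-d$, the cases $d=p$ and $k=0$ being trivial. Choose $A_0=(v,V)$ so that $A_0^TSA_0$ is diagonal. Let $(\widetilde M,\widetilde S)$ be the pair obtained by screening to $v^\perp$, regarded as operators on $v^\perp$. Then $\widetilde M^{-1}$ is the Schur complement of $v^TM^{-1}v$ in $M^{-1}$. Hence

$$|A_0^TM^{-1}A_0|=(v^TM^{-1}v)\,|V^T\widetilde M^{-1}V|,\qquad|A_0^TSA_0|=(v^TSv)\,|V^T\widetilde SV|.$$

By Proposition 1(a), $L(A)=\ell(v)+\widetilde L(A)$. Screening the new pair to $A$ gives (2.2) again. The induction hypothesis and Lemma 3 yield

$$F_k^A\le\widetilde F_k+3\widetilde L(A)\le F_k+3\ell(v)+3\widetilde L(A)=F_k+3L(A).\qquad∎$$

*Proof of Theorem 2.* The first inequality follows from Proposition 1(c). The second involves only $F$, so by passing to the dual pair we may assume that $\operatorname{span}(A)$ reduces $M$. We again use induction on $p-d$.

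Choose a unit eigenvector $v$ of $M$ in $\operatorname{span}(A_0)$. Let $\widetilde M$ and $\widetilde N$ be the compressions of $M$ and $N$ to $v^\perp$. Since $v^\perp$ reduces $M$, we have $\widetilde N\le\widetilde M^{-1}$. Thus $(\widetilde M,\widetilde N^{-1})$ is a pair, and its objective is the restriction of $F$ to subspaces of $v^\perp$. The lack of fit of $v^\perp$ is $\ell(v)$, so $\widetilde L(A)=L(A)-\ell(v)$. As $\operatorname{span}(A)$ reduces $\widetilde M$, the induction hypothesis and Lemma 3 give

$$\min_HF(AH)\le\widetilde F_k+2\widetilde L(A)\le F_k+2L(A).\qquad∎$$

*Proof of Theorem 3.* In (S.9), every unit eigenvector $w$ of $M_*$ has $F^*(w)\le0$. So any proper subspace can be enlarged by one dimension without increasing $F$. If $k\le u$, then $L(J)=\log|S_*|-\log|M_*|$ is positive by Proposition 1(a). In that case $M_*^{-1}-S_*^{-1}$ is nonzero and positive semi-definite, so some eigenvector of $M_*$ has $F^*(w)<0$. Taking $J$ optimal at dimension $k-1$ shows that $\gamma_k>0$.

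Now fix a unit vector $v$, and choose the basis $G=(J,J_0g)$ with $J^Tv=0$. Then $g$ minimizes $F^*$, and its minimum $2\log h$ equals $F_k-F(J)\le-\gamma_k$. Applying (S.6) to the conditional pair,

$$\|G^Tv\|^2=(g^TJ_0^Tv)^2\le\frac32\cdot\frac{\exp\{\ell(v)\}-1}{1-\exp(-\gamma_k/2)}.$$

Sum this over the columns $v_i$ of $A_0$, chosen so that $A_0^TSA_0$ is diagonal. Let $\mu_i\ge1$ be the eigenvalues of $(A_0^TSA_0)(A_0^TM^{-1}A_0)$. Then

$$\sum_i[\exp\{\ell(v_i)\}-1]=\sum_i(\mu_i-1)\le\prod_i\mu_i-1=\exp\{L(A)\}-1.\qquad∎$$

### S5. Proofs of the corollaries

Corollary 1 follows by adding the bound in Proposition 1(c) to those in Theorems 1 and 2. Corollary 2 is (3.1) with $L(A)=0$.

For Corollary 3, the vectors $\Gamma_0^TY_i$ are independent and identically distributed normal vectors, independent of the $\Gamma^TY_i$ given the design. Conditioning on the design and the $\Gamma^TY_i$ shows that the sample value of $\exp\{-L(\Gamma)\}$ has the stated Wilks distribution. Now apply Theorem 3 to the sample matrices with $A=\Gamma$. For $k$ beyond the dimension of the sample envelope, $\widehat\gamma_k=0$ and there is nothing to prove.

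For Corollary 4 we use the doubling device familiar from incremental clustering (Chrobak et al. (2008)). The numbers $L_k=F_k-F(I_p)$ are nonincreasing and vanish exactly when $k\ge u$. For $k\ge u$, start from the envelope and enlarge it one dimension at a time without increasing $F$.

For smaller dimensions, let $k_j=\min\{k\ge0:L_k\le8^j\}$ for integers $j$. Start at an index so small that $k_j=u$, and let $A^{(j)}$ span the envelope. Suppose that $A=A^{(j-1)}$ has dimension $k_{j-1}$ and $L(A)\le2\cdot8^{j-1}$. Take a minimizer $H$ of $F^A$ at dimension $k_j$, and set $A^{(j)}=AH$. Enlarge $H$ one dimension at a time without increasing $F^A$. This produces a chain of subspaces from $\operatorname{span}(A^{(j)})$ to $\operatorname{span}(A)$.

By Theorem 1 and Proposition 1(c), every member of the chain has lack of fit at most

$$L_{k_j}+4L(A)\le2\cdot8^j.$$

This continues the induction. For $k_j\le k<k_{j-1}$ we have $L_k>8^{j-1}$, so the bound is at most $16L_k$. The construction ends when $k_j=0$. ∎

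### S6. Proof of Proposition 3

For a symmetric matrix $T$ and a vector $z$, let

$$\Phi(T,z)=\max_{\|w\|=1,\ t\in\mathbb R}\{(z^Tw)^2-\|(T-tI)w\|^2\}.$$

Take $M=I+\delta T$ and $U=\delta^2zz^T$. Taylor expansion, uniformly over unit vectors, gives as $\delta\to0$

$$F_1=-\delta^2\Phi(T,z)+O(\delta^3),\qquad\ell(v)=\delta^2\{(z^Tv)^2+v^TT^2v-(v^TTv)^2\}+O(\delta^3).\tag{S.11}$$

Let $T=\operatorname{diag}(j/m:|j|\le m^2)$, and let every entry of $z$ be $(\pi m)^{-1/2}$. For $\kappa,\nu>0$, we have $\Phi(T,\kappa^{1/2}z)\le\nu^2$ if and only if $\kappa zz^T\le(T-tI)^2+\nu^2I$ for all $t$. This is equivalent to

$$\kappa\,\sup_t\frac1{\pi m}\sum_{|j|\le m^2}\frac1{(j/m-t)^2+\nu^2}\le1.$$

Comparison with an integral bounds the supremum by $1/\nu+1/(\pi m\nu^2)$, and the value at $t=0$ tends to $1/\nu$. Hence $\Phi(T,\kappa^{1/2}z)\to\kappa^2$ as $m\to\infty$.

Let $(g,t)$ attain $\Phi(T,z)$. Then $t=g^TTg$, so $r=(T-tI)g$ is orthogonal to $g$. Put $a=(z^Tg)^2$ and $s=\|r\|^2$. We have $a-s\to1$, and

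$$\Phi(T,\kappa^{1/2}z)\ge(a-s)+(\kappa-1)a.$$

Letting $m\to\infty$ and then $\kappa\to1$ from each side shows that $a\to2$. Hence $s\to1$.

For $\theta\in\{0,1\}$ and a small $\tau>0$, append one coordinate:

$$\widetilde T=\begin{pmatrix}T&-\theta\tau r\\-\theta\tau r^T&t\end{pmatrix},\qquad\widetilde z=\begin{pmatrix}z\\\tau z^Tg\end{pmatrix}.$$

Form $(M,U)$ from $(\widetilde T,\widetilde z)$, and let $A$ span the original coordinates. The screened pair is the one formed from $(T,z)$, and $\operatorname{span}(A)$ reduces $M$ when $\theta=0$. By (S.11),

$$L(A)=\delta^2\tau^2(a+\theta s)+O(\delta^3).$$

Normalizing the test vector $(g,\tau\omega)$, with $\omega=(a+\theta s)/(a-s)$, gives

$$\Phi(\widetilde T,\widetilde z)\ge\frac{a(1+\tau^2\omega)^2-s(1-\theta\tau^2\omega)^2}{1+\tau^2\omega^2}=\Phi(T,z)+\tau^2\frac{(a+\theta s)^2}{a-s}+O(\tau^4).$$

Therefore

$$\liminf_{\tau\to0}\,\lim_{\delta\to0}\frac{F_1^A-F_1}{L(A)}\ge\frac{a+\theta s}{a-s},$$

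and the right side tends to $2+\theta$ as $m\to\infty$. This proves the proposition.

Since $\min_HF(AH)\ge F_1^A$, the duals of the examples with $\theta=0$ show that 2 is also best possible when $\operatorname{span}(A)$ reduces $M+U$. This applies to both Theorem 2 and Corollary 1. ∎

### S7. Proof of Proposition 4

Let $e_1,e_2,e_3$ be the standard basis, and take

$$M=\operatorname{diag}(1,2,3),\qquad U=bb^T+3\epsilon\,e_3e_3^T,\qquad b=(s,\sqrt2\,t,0)^T.$$

The ECS scores are

$$F(e_1)=\log\frac{1+t^2}{1+s^2+t^2},\qquad F(e_2)=\log\frac{1+s^2}{1+s^2+t^2},\qquad F(e_3)=-\log(1+\epsilon).$$

For fixed $t$ and large $s$, we have $F(e_1)<F(e_3)<F(e_2)$. So ECS discards $e_2$, whose score is smaller than $\epsilon$ in absolute value, and returns $A=(e_1,e_3)$. Comparing this with $(e_1,e_2)$,

$$F(A)-F_2\ge\ell(e_2)-\ell(e_3)=\log(1+t^2)-\log(1+\epsilon).$$

The right side exceeds $B$ when $t$ is large. The dual pair gives the same conclusion for the version based on $M+U$. ∎

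## References

Calderón, A. P. (1973). A note on biquadratic forms. *Linear Algebra and its Applications* **7**, 175-177.

Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica* **50**, 455-478.

Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *Journal of Multivariate Analysis* **150**, 42-54.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* **20**, 927-960.

Cook, R. D. and Zhang, X. (2015). Foundations for envelope models and methods. *Journal of the American Statistical Association* **110**, 599-611.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics* **25**, 284-300.

Cook, R. D. and Zhang, X. (2018). Fast envelope algorithms. *Statistica Sinica* **28**, 1179-1197.

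El Ghaoui, L., Viallon, V. and Rabbani, T. (2012). Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization* **8**, 667-698.

Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. *Electronic Journal of Statistics* **17**, 2447-2484.

Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electronic Journal of Statistics* **12**, 2193-2216.
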